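# The Hierarchy of Domain Filtering Consistencies from Three Cycles and Two Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Debruyne and Bessière determined how arc consistency, the restricted path consistencies, path and neighborhood inverse consistency, singleton arc and singleton restricted path consistency, and strong path consistency compare in strength. This paper gives a simpler, self-contained proof of their whole classification. The setting is that of binary constraint networks with non-empty domains and, where path inverse consistency is concerned, at least three variables. Four short arguments give the implications that are not part of the definitions. All the separations come from five constructions: a family of triangles, a square with a chord, a pentagon, and two cliques, one of which has a pendant variable. Each is checked in a few lines by modular arithmetic or by counting.

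## 1. Introduction

A local consistency is a condition that a constraint solver enforces in order to discard values or tuples that belong to no solution. Many such conditions go beyond arc consistency, and choosing among them starts with knowing which implies which. The reference answer is due to Debruyne and Bessière (2001, Theorems 1–10), who built on two earlier papers (Debruyne & Bessière, 1997a, 1997b). A survey is given by Bessiere (2006).

Most of the work in this classification lies in showing that an implication fails. The original proof refers to ten drawn networks or families of networks, and leaves the reader to check which consistencies hold on each. The proof given here uses five, each defined by a formula and verified in the text. Five are enough because each is chosen to satisfy one consistency and to violate *every* consistency of the hierarchy that this one does not imply. Strictness and incomparability are then settled together.

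Several ingredients are known. Coloring problems with too few colors are standard counterexamples. The triangle with two colors is used, for instance, by Cooper and Živný (2017). The 4-clique with three colors, and its padding with equality constraints, are used by Carbonnel, Cohen, Cooper, and Živný (2019). Hnich, Smith, and Walsh (2004) compare consistencies on permutation problems with similar pigeonhole networks, and our counting argument for cliques is an elementary case of the fact that loose constraints are locally consistent (van Beek, 1994). Among the implications, we obtain two at once by passing through the neighborhood singleton arc consistency of Wallace (2015), studied further by Paparrizou and Stergiou (2017). The contribution of this paper is the choice of five easily checked networks that settle the entire order. No cited result is needed in the proofs.

## 2. Definitions and Notations

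A *constraint network* (CN) has a finite set of variables, a finite non-empty *domain* $D_i$ for each variable $i$, and binary constraints. A constraint between two distinct variables lists the pairs of values that they may take together. Each pair of variables carries at most one constraint, and variables that share a constraint are *neighbors*.

We write $(i,a)$ for the value $a\in D_i$. Values of two distinct variables are *compatible* unless a constraint forbids them. An assignment of values to some of the variables is *consistent* if these values are pairwise compatible. A *sub-domain* $\mathcal D'$ is a choice of subsets $D'_i\subseteq D_i$. We view it as a network with the same neighbors and the same compatibilities.

If $j$ is a neighbor of $i$, a *support* of $(i,a)$ at $j$ is a value $(j,b)$ compatible with $(i,a)$. The support is *good* if every common neighbor of $i$ and $j$ has a value compatible with both $(i,a)$ and $(j,b)$.

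A local consistency $LC$ is *stronger* than $LC'$ if every CN satisfying $LC$ satisfies $LC'$. It is *strictly stronger* if, in addition, the converse fails. The two are *incomparable* if neither is stronger than the other.

## 3. The Local Consistencies Studied

The following definitions are those of Debruyne and Bessière (2001, Figure 1).

**Arc consistency** AC holds if no domain is empty and each value has a support at each neighbor.

**Strong path consistency** Strong PC holds if AC holds and any two compatible values, whether or not their variables are neighbors, extend consistently to any third variable.

**Restricted path consistencies** For $k\ge 0$, $k$-RPC holds if AC holds and, whenever a value has at most $k$ supports at a neighbor, one of them is good. Thus 0-RPC is AC, and 1-RPC is the RPC of Berlandier (1995). Max-RPC holds if each value has a good support at each neighbor.

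**Inverse consistencies** Path inverse consistency (PIC) holds if each value extends consistently to any two other variables. Neighborhood inverse consistency (NIC) holds if each value $(i,a)$ extends to a consistent assignment of $i$ and all its neighbors. Both are due to Freuder and Elfe (1996).

**Singleton consistencies** SAC holds if, for each value $(i,a)$, some sub-domain with $D'_i=\{a\}$ satisfies AC. SRPC is defined in the same way with RPC in place of AC.

The restricted path consistencies are sometimes defined using all third variables rather than common neighbors. This makes no difference, because of the following observation.

$(*)$ *Under AC, given values of $i$ and $j$, any third variable that is not a common neighbor has a value compatible with both.*

Indeed, at most one of the two values constrains that variable. Take a support of that value, or any value if neither constrains it.

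## 4. Implications between the Local Consistencies

```
strong PC ---> SAC <--- SRPC
                |
                v
    NIC ---> Max-RPC ---> ... ---> 3-RPC ---> 2-RPC
                |                               |
                v                               v
               PIC --------------------------> RPC ---> AC
```

Figure 1: The hierarchy. There is an arrow from Max-RPC to every $k$-RPC, and from $(k+1)$-RPC to $k$-RPC for every $k\ge0$.

**Property 1** *For each arrow $LC\to LC'$ of Figure 1, $LC$ is stronger than $LC'$. For the arrow PIC $\to$ RPC, we assume at least three variables.*

**Proof** The arrows Max-RPC $\to$ $k$-RPC, $(k+1)$-RPC $\to$ $k$-RPC and SRPC $\to$ SAC hold by definition. For the others, fix a value $(i,a)$.

*PIC $\to$ RPC.* Let $j$ be a neighbor of $i$. For each third variable $l$, extend $(i,a)$ consistently to $j$ and $l$. There is at least one such $l$, so $(i,a)$ has a support at $j$. If this support is unique, all the extensions use it, so it is good.

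*Max-RPC $\to$ PIC.* Take two other variables, and name them $j$ and $l$ so that $l$ is a neighbor of $i$ only if $j$ is. Give $j$ a good support of $(i,a)$ if it is a neighbor of $i$, and any value otherwise. The two values extend to $l$, by goodness if $l$ is a common neighbor and by $(*)$ if it is not.

*SAC $\to$ Max-RPC and NIC $\to$ Max-RPC.* Under either hypothesis, the subnetwork formed by $i$ and its neighbors has an arc consistent sub-domain with $D'_i=\{a\}$. Under NIC, this sub-domain consists of singletons. Every value it keeps for a neighbor of $i$ is compatible with $(i,a)$. So for a neighbor $j$, any $b\in D'_j$ is a support of $(i,a)$. It is good because $(j,b)$ has a support in $D'_l$ for each common neighbor $l$.

*Strong PC $\to$ SAC.* Let $D'_i=\{a\}$, and for $j\neq i$ let $D'_j$ consist of the values compatible with $(i,a)$. These sets are non-empty by AC, so the constraints involving $i$ are arc consistent. For distinct $j,l\ne i$ and $b\in D'_j$, extending $(i,a),(j,b)$ to $l$ gives a value of $D'_l$ compatible with $(j,b)$. Hence $\mathcal D'$ satisfies AC. $\square$

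The first of these four arguments is that of Debruyne and Bessière (2001, Theorem 4). The second condenses the reduction of PIC to triangles (Debruyne, 2000), and the idea of the last goes back to McGregor (1979).

## 5. Pruning Efficiency

### 5.1 Five Networks

**Property 2** *For each row of Table 1, and for each $k\ge0$ in the first row, there is a CN with at least three variables that behaves as indicated.*

| Network | Satisfies | Violates |
|---|---|---|
| Triangle | $k$-RPC | $(k+1)$-RPC and PIC |
| Square | PIC | 2-RPC |
| Pentagon | NIC | SAC |
| 4-clique | strong PC | SRPC and NIC |
| 5-clique | SRPC | strong PC and NIC |

Table 1: The separating networks.

**Proof**

*Triangle.* Take three variables with domain $\{1,\dots,2k+2\}$, any two of which must have different parities.

Each value has exactly $k+1$ supports at each neighbor, so $k$-RPC holds. Three integers cannot have pairwise different parities. Hence PIC fails, and no support is good, so $(k+1)$-RPC fails too.

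*Square.* Take $x_0,x_1,x_2,x_3$ with domain $\mathbb Z/3\mathbb Z$ and the constraints
$$x_{t+1}=x_t+1\quad(\text{indices modulo }4),\qquad x_0\ne x_2 .$$

Any three variables have the form $x_t,x_{t+1},x_{t+2}$. The three assignments $(s,s+1,s+2)$ are consistent and cover all their values, so PIC holds. The value $x_0=0$ has two supports at $x_2$. A good support would have to equal $2$ to extend to $x_1$, and $-2=1$ to extend to $x_3$. So 2-RPC fails.

*Pentagon.* Take a cycle of five variables with domain $\{0,1\}$, in which neighbors must differ.

A value $a$ extends to the two neighbors of its variable by giving both $1-a$, so NIC holds. In an arc consistent sub-domain, a domain $\{a\}$ forces the next domain on the cycle to be $\{1-a\}$. This cannot continue around an odd cycle, so SAC fails.

*4-clique.* Take $x_1,\dots,x_4$ with domain $\{1,2,3\}$, constrained to be pairwise different.

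One or two values never exclude all three values of another variable, so strong PC holds. Four variables cannot take distinct values among three, so NIC fails. In an arc consistent sub-domain that fixes $x_1=3$, the other domains lie in $\{1,2\}$. There, a value of $x_2$ has a unique support at $x_3$, and together they leave no value for $x_4$. So SRPC fails.

*5-clique.* Take $x_1,\dots,x_5$ with domain $\{1,2,3,4\}$, constrained to be pairwise different. Add a variable $y$ with the same domain and the single constraint $y=x_1$.

Five variables cannot take distinct values among four, so NIC fails. The compatible values $y=1$ and $x_2=1$ do not extend to $x_1$, so strong PC fails.

To check SRPC at $(x_t,a)$, fix $x_t=a$, delete $a$ from the other four clique variables, and give $y$ the resulting domain of $x_1$. Within the clique, one or two remaining values never exclude all the values of another variable: either that variable has three values, or it is $x_t$, whose value conflicts with nothing. The constraint $y=x_1$ is arc consistent and lies in no triangle. So AC holds in this sub-domain and all supports are good, which gives RPC. The sub-domain for $t=1$ also serves for $(y,a)$. $\square$

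### 5.2 Qualitative Study

**Theorem 1** *On CNs with at least three variables, a local consistency $LC$ of Figure 1 is stronger than another one $LC'$ if and only if a directed path leads from $LC$ to $LC'$.*

**Proof** If there is a path, apply Property 1. Suppose there is none.

First let $LC$ be the middle entry of a row of Table 1. In Figure 1, each consistency not reachable from $LC$ either appears in the last entry of that row or has a path to one that does. By Properties 1 and 2, the network of that row satisfies $LC$ and violates $LC'$.

Only SAC and Max-RPC have no row. If $LC$ is SAC, then $LC'$ is NIC, SRPC or strong PC. Both cliques satisfy SAC, and one of them violates $LC'$. If $LC$ is Max-RPC, the cliques serve in the same way, and the one further case, $LC'=$ SAC, is settled by the pentagon. $\square$

Since Figure 1 has no directed cycle, every arrow is strict. We can now read off the original statements.

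**Corollary 1** (Debruyne & Bessière, 2001, Theorems 1–10)

1. *For $k>k'\ge0$, $k$-RPC is strictly stronger than $k'$-RPC. In particular, RPC is strictly stronger than AC.*
2. *Max-RPC is strictly stronger than every $k$-RPC.*
3. *On CNs with at least three variables, PIC lies strictly between RPC and Max-RPC.*
4. *SAC and NIC are strictly stronger than Max-RPC.*
5. *Strong PC and SRPC are strictly stronger than SAC.*
6. *On CNs with at least three variables, PIC is incomparable with $k$-RPC for every $k\ge2$.*
7. *NIC is incomparable with each of SAC, strong PC and SRPC. Moreover, strong PC and SRPC are incomparable.*

Items 1, 2, 4, 5 and 7 need no assumption on the number of variables, since the implications they assert do not use the arrow PIC $\to$ RPC. The condition $k\ge2$ in item 6 is necessary by item 3. Debruyne and Bessière state this condition, as well as the incomparability of strong PC and SRPC, in their Section 5.2.

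### 5.3 Discussion

No two rows of Table 1 can be served by the same network. To see this, fix $k$ and consider the five separations
$$k\text{-RPC}\not\Rightarrow\text{PIC},\quad \text{PIC}\not\Rightarrow 2\text{-RPC},\quad \text{NIC}\not\Rightarrow\text{SAC},\quad \text{strong PC}\not\Rightarrow\text{SRPC},\quad \text{SRPC}\not\Rightarrow\text{strong PC}.$$
By Property 1, the left side of each implies the right side of every earlier one. So no network witnesses two of them, and any proof by counterexamples needs at least five networks, even for a single value of $k$. The parameter in the triangle is also unavoidable, since one network can separate $k$-RPC from $(k+1)$-RPC for at most one $k$.

## 6. Conclusion

We have proved the classification of Debruyne and Bessière directly from the definitions. The implications take four short arguments. Every strictness and incomparability statement then follows from three cycles and two cliques, each with at most six variables.
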